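# Achieving Exact User-Side Fairness in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender is fair on the user side if all groups of users receive the same expected mean reward. This equality constraint depends on the unknown reward parameter, and existing bandit algorithms meet such constraints only approximately. We determine when it can be met exactly in linear contextual bandits with bounded rewards, disjoint groups and known finite user populations. The answer depends on the polytopes of mean feature vectors that can be delivered to the groups.

With rewards in $\{-1,1\}$, an algorithm can be fair on a parameter set of positive measure only if these polytopes intersect, and it must then stay in the smallest faces containing the intersection. Conversely, when they intersect, our algorithm has zero expected reward gap in every round and for every parameter, and it learns the best fair policy on those faces. For a fixed number of groups with fixed arrival rates, its regret is $\tilde O(\sqrt{dT/\rho})$, where $\rho$ measures the overlap of the faces. This rate is minimax optimal up to logarithms. When the polytopes do not intersect, the worst-case gap on any ball of parameters is at least $e^{-O(T)}$. An expected gap of $e^{-\Omega(T)}$ is attainable with $\tilde O(\sqrt T)$ regret if each group has known policies above and below a known common reward level.

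## 1 Introduction

Recommendation systems built on contextual bandits learn which items work for which users, but the benefit of that learning can be shared unevenly. Huang, Labille, Wu, Lee and Heffernan [1] proposed to call a bandit fair when the expected cumulative mean rewards of the user groups are equal. Their Fair-LinUCB algorithm closes the gap in simulations. Their theorem, however, bounds only the regret against the unconstrained optimum, and a learner with sublinear regret in that sense inherits the gap of the optimal policy. It remained open whether any learner can satisfy the definition.

The obstacle is that the fair policies depend on the parameter being learned. Plugging in an estimate leaves a gap, and an equality leaves no room for a safety margin.

**Table 1: Illustrative example**

| Catalog | Video strengths | Exactly fair learning |
|---|---|---|
| A | $1,\ 1/2$ | impossible |
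| B | $1,\ 0$ | possible only by always showing the useless video |
| C | $1,\ -\rho$ | possible in every round, with regret $\tilde O(\sqrt{T/\rho})$ |

Table 1 illustrates our answer. In each round Alice and Bob each watch a video and report a reward of $\pm1$. A video of strength $x$ has mean reward $\theta_1x$ for Alice and $\theta_2x$ for Bob, where $\theta_1,\theta_2>0$ are unknown. With catalog B or C, a recommender that knew $\theta$ would give both students $\min(\theta_1,\theta_2)$. With catalog B, an exactly fair learner gives them nothing. Replacing the useless video by a slightly harmful one, which is never optimal, makes the full value learnable.

We make three contributions, for the model of Section 3.

1. We reduce exactly fair learning to ordinary learning with few policy switches (Theorem 4.1). The reduction applies whenever the groups' feature polytopes intersect (Corollary 4.1). It equalizes expected rewards from the first round on, including exploration rounds. The realized gap also vanishes, at rate $\tilde O(T^{-1/2})$.
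2. For $\pm1$ rewards and algorithms that are fair on a parameter set of positive measure, we show that the reward level reached by the reduction cannot be improved (Theorem 5.1). For a fixed number of groups, neither can its worst-case regret, apart from logarithms (Theorem 5.2).
3. When the polytopes do not intersect, we show that the best possible expected gap is $e^{-\Theta(T)}$ (Theorem 5.3). The upper bound needs known policies on both sides of a common reward level. The polytopes never intersect when the sensitive attribute is itself a feature, as it is in [1].

## 2 Related Work

### 2.1 Bandits with Constraints

Unknown inequality constraints can be met without violation when a strictly feasible policy exists [2, 3]. An equality constraint has no such policy. The closest work on group equalities is by Chzhen, Giraud, Li and Stoltz [4], who equalize average costs across groups to a tolerance of order $T^{-1/2}$, up to logarithms. Their constraints are more general than ours, and their context distribution is unknown. For reward parity with known, overlapping populations, we keep that rate for the realized gap and reduce the expected gap to zero.

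### 2.2 Fairness-aware Bandits

Fairness in bandits was first studied on the item side [5]. Pasteris, Hicks and Mavroudis [6] enforce exact statistical parity of actions, and Xue et al. [7] enforce a Lipschitz condition on action probabilities in every round. Neither constraint depends on the unknown rewards. Procaccia, Schiffer and Zhang [8] maintain envy-freeness under unknown values with high probability, at a tight regret of $\tilde\Theta(T^{2/3})$. Their constraints are inequalities. We know of no earlier characterization of exact reward parity.

### 2.3 Exact Decisions from Noisy Samples

Bernoulli factories transform coins of unknown bias exactly [9]. They have been used for exact incentive compatibility [10], and their existence for polytopes has a geometric characterization [11]. Our negative results start from a classical fact used in that literature: expectations over finitely many coin tosses are polynomials in the biases. Section 5.3 uses the doubling factory of [9] and the Bernoulli race of [10]. The identity in Lemma 4.2 resembles detailed balance with noisy energies [12], and its proof rests on Wald's identity.

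## 3 Preliminary

Constants in $O(\cdot)$ are absolute unless stated otherwise. We write $\|x\|_M=\sqrt{x^{\mathrm T}Mx}$.

### 3.1 Linear Contextual Bandits with Groups

There are $G\ge2$ groups, $K$ arms and a known horizon $T$. Group $g$ has its own finite set of user profiles, with a known distribution $\nu_g$ of full support. Profile $u$ and arm $a$ have a known feature vector $x_{u,a}\in\mathbb R^d$ with $\|x_{u,a}\|_2\le1$.

In each round a random set of groups is present, i.i.d. across rounds. Group $g$ is present with known probability $p_g\ge p>0$, and then sends one user drawn independently from $\nu_g$. This covers one user per round as well as one user from every group per round.

A *policy* maps profiles to distributions over arms. Before the arrivals of round $t$, the algorithm chooses a policy $\pi_{g,t}$ for each group, using the history and private randomness. A user $u$ who is shown arm $a$ returns an independent reward in $[-1,1]$. Its law depends only on $(u,a)$ and has mean $\langle\theta,x_{u,a}\rangle$, where $\theta$ is an unknown point of the unit ball. Rewards are *binary* if they lie in $\{-1,1\}$.

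Let $\phi_g(\pi)=\mathbb E_{u\sim\nu_g,\,a\sim\pi(u)}\,x_{u,a}$. The *value* of $\pi$ for group $g$ is its expected reward, $V_g(\pi)=\langle\theta,\phi_g(\pi)\rangle$.

### 3.2 Regret Bound of a Base Learner

An *$(A,H)$-learner* for a class of policies serves a single group using policies from that class. It changes policy at most $H\ge1$ times on its first $T$ users. For every $n\le T$, its expected regret on $n$ users against the best policy in the class is at most $A\sqrt n$.

The following lemma uses the standard method of elimination with optimal design [13, 14].

**Lemma 3.1.** *Fix a nonempty set of allowed arms for each profile, and let $L\ge\log(4KT)$. The class of policies using only allowed arms has an $(O(\sqrt{dL}),O(L))$-learner.*

*Proof.* Phase $j$ has $2^j$ users. Among policies supported on the surviving arms, play one that maximizes $\log\det\Sigma$, where $\Sigma=\mathbb E\,xx^{\mathrm T}$ is restricted to the span of the surviving features. Let $b(u)$ be the largest $\|x_{u,a}\|_{\Sigma^{-1}}$ over surviving $a$. First-order optimality gives $\mathbb E_u b(u)^2\le d$.

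Let $(x_i,r_i)$ be the observations of the phase. For a surviving $a$, the variables $x_{u,a}^{\mathrm T}\Sigma^{-1}x_ir_i$ are i.i.d., with mean $\langle\theta,x_{u,a}\rangle$ and second moment at most $b(u)^2$. Once $2^j$ exceeds a constant times $L$, their median of means has error at most $e(u)=O(b(u)\sqrt{L/2^j})$ with probability at least $1-e^{-2L}$. From that phase on, drop every arm whose estimate is more than $2e(u)$ below the largest one.

For each fixed $u$, all estimates are accurate with probability at least $1-1/T$. The best arm then survives, and all survivors are $4e(u)$-optimal. The expected regret per user in phase $j+1$ is therefore $O(\sqrt{dL/2^j})$. This bound is trivial in the early phases. Summing proves the lemma. ∎

## 4 Exactly Fair Contextual Bandits

### 4.1 Problem Formulation

Let $\bar r_g$ be the total reward of group $g$ divided by $p_gT$. When $p_g=1$, this is the cumulative mean reward of [1]. Otherwise the number of users is replaced by its expectation. Let $V_{g,t}$ be the conditional expectation of $V_g(\pi_{g,t})$ given the data and randomness of earlier rounds, so that $\mathbb E\bar r_g=\frac1T\sum_t\mathbb EV_{g,t}$.

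An algorithm is *fair* at $\theta$ if $\mathbb E\bar r_g$ is the same for all $g$. It is *fair in every round* if $\mathbb EV_{g,t}$ is the same for all $g$, for each $t$.

Define the polytopes
$$\mathcal C_g=\{\phi_g(\pi):\pi\text{ a policy}\},\qquad \mathcal I=\bigcap_g\mathcal C_g .$$
If $\mathcal I\ne\emptyset$, let $\mathcal F_g$ be the smallest face of $\mathcal C_g$ containing $\mathcal I$. Put
$$v^*(\theta)=\min_g\max_{c\in\mathcal C_g}\langle\theta,c\rangle,\qquad v^\circ(\theta)=\min_g\max_{c\in\mathcal F_g}\langle\theta,c\rangle .$$
Whenever the groups' ranges of values intersect, $v^*$ is the best common value available to someone who knows $\theta$. We will show that $v^\circ$ is the best value available to an exactly fair learner. If the relative interiors of the $\mathcal C_g$ have a common point, then $\mathcal F_g=\mathcal C_g$ and $v^\circ=v^*$.

Each $\mathcal F_g$ is the set of maximizers in $\mathcal C_g$ of some linear function $\langle y_g,\cdot\rangle$. Hence $\phi_g(\pi)\in\mathcal F_g$ exactly when $\pi$ uses, for each $u$, only arms that maximize $\langle y_g,x_{u,a}\rangle$. We call these arms and policies *admissible*.

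Call $\rho\in(0,1]$ an *overlap margin* if some $c_0\in\mathcal I$ satisfies
$$c_0-\rho(c-c_0)\in\mathcal F_g\qquad\text{for all }g\text{ and }c\in\mathcal F_g. \tag{1}$$
A margin exists whenever $\mathcal I\neq\emptyset$. To see this, take $c_0$ in the relative interior of $\mathcal I$. Every face of $\mathcal C_g$ containing $c_0$ contains $\mathcal I$. So $\mathcal F_g$ is the smallest face containing $c_0$, and $c_0$ lies in its relative interior.

### 4.2 Exact-Fair Algorithm

Each group has a base learner for a policy class $\Pi_g$. The algorithm does not use linearity. It needs only the following property.

**Reflection property.** There are known *anchor* policies $\pi_g^0$ with a common, possibly unknown, value $m_0=V_g(\pi^0_g)$. Each $\pi\in\Pi_g$ has a known *reflection* $\pi^\dagger$ with
$$V_g(\pi^\dagger)-m_0=-\rho\,(V_g(\pi)-m_0).$$

By (1), the admissible policies have this property, with $\phi_g(\pi_g^0)=c_0$.

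Let $\pi_g$ be the current policy of base learner $g$, and write
$$m_g=V_g(\pi_g),\qquad \mu_g=m_g-m_0,\qquad v=\min_g\mu_g .$$
Throughout, $g$ and $h$ range over $1,\dots,G$. Mixing $\pi_g$ with its reflection produces the value $m_0+w_g\mu_g$ for any $w_g\in[-\rho,1]$. We therefore need random weights such that $\mu_g\mathbb Ew_g$ is exactly the same for all groups, whatever the means are, and close to $v$. Set
$$L=\log(4GKT/\rho),\qquad \varepsilon=e^{-L},\qquad q=\rho/8 .$$

**Stopped sums.** For a sample $Y_1,\dots,Y_n\in[-2,2]$, define
$$\lambda(n)=e^{L/n}-1,\quad W_i=\varepsilon(1+\lambda(n))^i,\quad B_i=W_i-\varepsilon,\quad S_i=\sum_{j\le i}(W_j-W_{j-1})Y_j .$$
Thus $W_0=\varepsilon$ and $W_n=1$. A *scan* with center $c\in[-2,2]$ and radius $\ell$ stops at the first $i$ with $|S_i-cB_i|>\ell W_i$, or at $n$ if there is none. It returns $(B,S)=(B_i,S_i)$. Because the weights grow geometrically, a wrong center is detected while little weight has been committed.

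**Algorithm 1: Equalize**

*Input:* an accuracy $\tau\in(0,8]$, guesses $\tilde m_0,\dots,\tilde m_G\in[-1,1]$, and for each $g$ a sample $Y_g$ of size $n_g$ and a sample $X_g$ of size $n_g'$.

1. Set $\tilde\mu_g=\tilde m_g-\tilde m_0$, $\ \ell=\frac18\min_g\tilde\mu_g$ and $s=\min_g\tilde m_g-2\tau$.
2. Return $w=0$ unless $\ell\ge\tau$, all samples are nonempty, and $4\lambda(n_g)\le\tau$ and $4\lambda(n'_g)\le\ell$ for all $g$.
3. Scan $Y_g$ with center $\tilde m_g$ and radius $\tau$, obtaining $(B_g,S_g)$. Set $D_g=S_g-sB_g$.
4. Scan $X_g$ with center $\tilde\mu_g$ and radius $\ell$, stopping also as soon as the weighted sum exceeds $4\ell-2\lambda(n_g')$. Divide the returned pair by $4\ell$ to obtain $(J_g,Q_g)$.
5. Set $k_g=B_gQ_g$ and $\tilde w_g=k_g-D_gJ_g$. Return $w_g=\tilde w_g\prod_{h\ne g}k_h$.

Here $D_g$ estimates the excess of group $g$ over the level $s$, and $J_g$ estimates $1/\mu_g$. Both are biased. Step 5 makes their biases appear as one factor shared by all groups.

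**Algorithm 2: Exact-Fair**

Stage $j$ has accuracy $\tau_j=8\cdot2^{-j}$ and length $M_j=\lceil2^{19}L^2/(pq\tau_j^2)\rceil$. To *restart*, set $j=0$, set all weights and guesses to $0$, and discard all probes. Begin with a restart. In each round $t$:

1. Set $z_g=1-\max(w_g,0)$ and draw $U_t$ uniformly from $[0,1]$.
2. Serve each group $g$ as follows.
   - If $U_t\le q$, play $\pi_g$ and pass the feedback to base learner $g$.
   - If $q<U_t\le2q$, play $\pi_g$ and store the reward as a *policy probe*.
   - If $2q<U_t\le2q+qz_g$, play $\pi_g^0$ and store the reward as an *anchor probe*.
   - Otherwise, play $\pi_g$ with probability $\gamma_g$ and $\pi_g^\dagger$ with probability $1-\gamma_g$, where
$$2q+(1-2q-qz_g)\big(\gamma_g-\rho(1-\gamma_g)\big)=w_g. \tag{2}$$
3. If a base learner has changed its policy, restart. Otherwise, if the stage has lasted $M_j$ rounds, complete it as follows.
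   - Split the policy probes of group $g$ into two halves of size $n_g$, dropping an odd one. Let $Y_g$ be the first half.
   - Let $n_g'$ be the smaller of $n_g$ and the number of anchor probes of $g$. Let $X_g$ consist of the first $n'_g$ termwise differences between the second half and the anchor probes.
   - Obtain new weights from Equalize, using $\tau_j$, the current guesses and these samples.
   - Then set $\tilde m_g$ to the average of $Y_g$, and $\tilde m_0$ to the average of the first $n_1'$ anchor probes of group 1. An empty average is $0$. Discard the probes and increase $j$ by one.

### 4.3 Fairness and Regret Analysis

**Theorem 4.1.** *Suppose the reflection property holds and each $\Pi_g$ has an $(A,H)$-learner. The mean rewards need not be linear. Then Exact-Fair is fair in every round. Moreover, with $v^\Pi=\min_g\sup_{\pi\in\Pi_g}V_g(\pi)$, both the regret $T(v^\Pi-\mathbb E\bar r_g)$ and the scaled realized gap $T\,\mathbb E\max_{g,h}|\bar r_g-\bar r_h|$ are at most*
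$$O\Big(G\big(A+L\sqrt{GH}\big)\sqrt{T/(p\rho)}\Big). \tag{3}$$

The proof rests on three lemmas. Put $\sigma(n)=8L/\sqrt n$. A sample with mean $\mu$ is *typical* if its average is within $\sigma(n)$ of $\mu$ and $|S_i-\mu B_i|\le\sigma(n)W_i$ for all $i\le n$.

**Lemma 4.1.** *Let $Y_1,\dots,Y_n\in[-2,2]$ be independent with mean $\mu$. Consider a scan with center $c$ and radius $\ell\ge4\lambda(n)$, possibly with an additional stopping rule.*

*(a) $\mathbb ES=\mu\,\mathbb EB$.*

*(b) $|S-cB|\le2\ell(B+\varepsilon)$ always.*

*(c) If $n\ge L$, then $\lambda(n)\le\sigma(n)^2$, and the sample is typical with probability at least $1-2(n+1)e^{-4L}$.*

*Proof.* Part (a) is optional stopping. Write $\lambda=\lambda(n)$ and $\beta_i=W_i-W_{i-1}\le\lambda W_i$. If the scan stops at $i$, then $|S_i-cB_i|\le\ell W_{i-1}+4\beta_i\le2\ell W_i$, which is (b).

For (c), we have $\lambda\le2L/n\le\sigma(n)^2$ and $\sum_{j\le i}\beta_j^2\le\beta_iB_i\le2LW_i^2/n$. By Hoeffding's inequality, each of the $n+1$ conditions fails with probability at most $2e^{-4L}$. ∎

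The next lemma holds however wrong the guesses are.

**Lemma 4.2.** *Fix $\tau$, the guesses and the sample sizes. Suppose all sample entries are independent and lie in $[-2,2]$, with mean $m_g$ in $Y_g$ and mean $\mu_g$ in $X_g$. Then Equalize always returns $w\in[-\varepsilon,1]^G$, and $\mu_g\mathbb Ew_g$ does not depend on $g$.*

*Proof.* Step 2 does not look at the sample values, and both claims are trivial if it returns $0$. Otherwise, Lemma 4.1(a) gives $\mathbb ED_g=(m_g-s)\mathbb EB_g$ and $\mathbb EQ_g=\mu_g\mathbb EJ_g$. By independence,
$$\mu_g\mathbb E\tilde w_g=\big(\mu_g-(m_g-s)\big)\,\mathbb EB_g\,\mathbb EQ_g=(s-m_0)\,\mathbb Ek_g .$$
Hence $\mu_g\mathbb Ew_g=(s-m_0)\prod_h\mathbb Ek_h$ for every $g$.

For the range, note that $0\le B_g\le1-\varepsilon$ and $0\le J_g\le1/(4\ell)$. Also $Q_g\le1$, since one step of the second scan adds at most $2\lambda(n_g')$. Put $\xi=\tilde\mu_g-4\ell>0$. Then
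$$\tilde m_g-s-2\tau\ge0,\qquad \tilde m_g-s+2\tau=\tilde\mu_g-8\ell+4\tau\le\xi .$$
Applying Lemma 4.1(b) to the two scans gives
$$-2\tau\varepsilon\le D_g\le\xi B_g+2\tau\varepsilon,\qquad 0\le\xi J_g\le Q_g+\varepsilon/2 .$$
Thus $k_g\in[-\varepsilon,1-\varepsilon]$. Since $2\tau\varepsilon J_g\le\varepsilon/2$,
$$-\varepsilon\le B_g(Q_g-\xi J_g)-\varepsilon/2\le\tilde w_g\le k_g+\varepsilon/2\le1 .$$
Finally, $[-\varepsilon,1]$ is closed under multiplication. ∎

**Lemma 4.3.** *Let $\tau\ge\varepsilon$ and $\omega=\max(\tau,v/8)$. Assume the following for every $g$.*

*(i) $|\tilde m_g-m_g|\le\tau/4$ and $|\tilde m_0-m_0|\le\omega/8$.*

*(ii) The number $z_g$ lies in $[\tau/(4\omega),1]$, and $z_g\mu_g\ge\mu_g-v+2\tau$ if $v\ge2\tau$.*

*(iii) The samples are typical, with $\sigma(n_g)\le\tau/32$ and $\sigma(n_g')\le\tau/(32\sqrt{z_g})$.*

*Then either $w=0$ and $v\le9\tau$, or else $v\ge7\tau$ and, for all $g$,*
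$$w_g\ge0,\qquad v-7G\tau\le w_g\mu_g\le v-\tau .$$

*Proof.* By (i), $|\tilde\mu_g-\mu_g|$ and $|8\ell-v|$ are at most $3\omega/8$. If $\ell<\tau$, then $w=0$ and $v\le8\tau+3\omega/8$, which implies $v\le9\tau$.

Now let $\ell\ge\tau$. Then $v\ge7\omega$, $\ \ell\ge4\omega/5$ and $\tau\le\ell\le1/4$. Fix $g$, drop its subscript, and put $\sigma'=\sigma(n')$. By (ii) and (iii), $\sigma'\le\sqrt{\tau\omega}/16$. Both sample sizes exceed $L$, so Lemma 4.1(c) gives $\lambda(n)\le\tau/4$ and $\lambda(n')\le\tau\ell\le\ell/4$. Hence Step 2 does not return.

We have $\sigma(n)+|\tilde m-m|\le\tau$ and $\sigma'+|\tilde\mu-\mu|\le\ell$, so neither scan exceeds its radius. Therefore $B=1-\varepsilon$. The full weighted sum of $X$ is at least $8\ell(1-\varepsilon)-\ell>4\ell$, so the additional rule stops the second scan. It follows that
$$1-\tau\le1-\lambda(n')/(2\ell)\le Q\le1,\qquad 1-2\tau\le k\le1 .$$

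Typicality gives $|Q-\mu J|\le\sigma'(J+\varepsilon/(4\ell))\le\sigma'(J+1/4)$. Since $\sigma'\le\mu/2\le1$, this implies $J\le3/\mu$, and then
$$|Q-\mu J|\le4\sigma'/\mu\le\tau/(8\mu\sqrt z).$$
By (i), $s-m_0\in[v-9\tau/4,\ v-7\tau/4]$. Put $y=m-s$, so that $0\le y\le\mu-v+9\tau/4$. Typicality gives $|D-yB|\le\tau/32$, and so $|D|\le2z\mu$ by (ii). The identity
$$\tilde w\mu-k(s-m_0)=Q(yB-D)+D(Q-\mu J)$$
now shows that its left side has absolute value at most $\tau/32+\tau\sqrt z/4\le\tau/2$.

Using $7\tau\le v\le2$ and $\tau\le1/4$, we obtain $\max(0,v-7\tau)\le\tilde w\mu\le v-\tau$. Multiplying by the $G-1$ factors $k_h\in[1-2\tau,1]$ keeps this quantity nonnegative and lowers it by at most $4(G-1)\tau$. ∎

*Proof of Theorem 4.1.*

**Feasibility.** As $\gamma_g$ goes from $0$ to $1$, the left side of (2) goes from at most $-3\rho/8\le-\varepsilon$ to $1-qz_g\ge w_g$. By Lemma 4.2, equation (2) is therefore always solvable. The reflection property gives
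$$V_{g,t}=m_0+w_g\mu_g. \tag{4}$$

**Exact fairness.** Condition on all arrival sets, all $U_t$, and the complete histories of the base learners. This fixes the base policies, restarts and stages. The base learners see only rounds with $U_t\le q$. The profiles, arm draws and reward noise of the other rounds are therefore independent of the conditioning.

Fix a round. If it lies in a stage numbered $0$, then $w=0$. Otherwise, condition also on all probes collected before the preceding stage. This fixes the guesses, the numbers $z_g$ and the sample sizes of that stage. Its samples remain independent with means $m_g$ and $\mu_g$. By Lemma 4.2 and (4), the conditional expectation of $V_{g,t}$ is the same for all $g$. Hence so is $\mathbb EV_{g,t}$.

**Accuracy.** We claim that, with probability at least $1-1/T$, two statements hold at the start of every stage $j$.

- (I) Hypothesis (i) of Lemma 4.3 holds with $\tau=\tau_j$.
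- (II) Either $w=0$ and $v\le18\tau_j$, or else $v\ge14\tau_j$, $\ w\ge0$ and $v-14G\tau_j\le w_g\mu_g\le v-2\tau_j$ for all $g$.

Both are trivial for $j=0$. Suppose they hold at the start of stage $j$, and write $\tau=\tau_j$ and $M=M_j$. Only a completed stage has a successor, so we may assume $M\le T$. This implies $\tau\ge\varepsilon$.

Hypothesis (ii) is immediate if $w=0$, because then $z_g=1$. In the other case,
$$z_g\mu_g\ge\mu_g-v+2\tau,\qquad z_g\ge1-\frac{v-2\tau}{\mu_g}\ge\frac{2\tau}v\ge\frac{\tau}{4\omega},$$
so it holds again.

To bound the failure probability, imagine that the stage runs for all $M$ rounds even if it is interrupted. The numbers of policy and anchor probes of group $g$ are binomial, with means at least $pqM$ and $pqz_gM\ge2^{11}L^2$. By Chernoff's bound, each is at least half its mean except with probability $e^{-4L}$. In that case $n_g\ge pqM/8$ and $n_g'\ge pqz_gM/8$, which gives the bounds on $\sigma$ in (iii).

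Given the counts, apply Lemma 4.1(c) to the $2G$ samples and to the anchor probes that define the new $\tilde m_0$. The total failure probability for the stage is at most $14GTe^{-4L}$.

If nothing fails, Lemma 4.3 gives (II) for stage $j+1$. The new guesses have errors at most $\tau/32$ and $\omega/16$, which gives (I). There are at most $T$ stages, and $14GT^2e^{-4L}\le1/T$. This proves the claim.

**Summation.** On this event, (4) and (II) show that every round of stage $j$ satisfies
$$V_{g,t}\ge\min_hV_h(\pi_h)-14G\tau_j,\qquad |V_{g,t}-V_{h,t}|\le14G\tau_j .$$
If the $i$-th round after a restart lies in stage $j$, then $i\le M_0+\dots+M_j$, so $\tau_j=O(L/\sqrt{p\rho i})$. There are at most $GH+1$ restarts. By Cauchy–Schwarz, the terms $14G\tau_j$ sum over all rounds to $O(GL\sqrt{GHT/(p\rho)})$.

Let $\delta_{g,t}\ge0$ be the suboptimality in $\Pi_g$ of the base policy at round $t$. Then $\min_hV_h(\pi_h)\ge v^\Pi-\sum_h\delta_{h,t}$. Base learner $g$ receives a user with probability $qp_g$ in each round, independently of the past. Its total number of users $N_g$ is independent of its trajectory on its own clock. Hence
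$$qp_g\,\mathbb E\sum_t\delta_{g,t}\le A\,\mathbb E\sqrt{N_g}\le A\sqrt{qp_gT}.$$
The failure event contributes at most $2$, so the regret obeys (3).

Finally, $\bar r_g-\frac1T\sum_tV_{g,t}$ is an average of martingale differences and has second moment at most $1/(pT)$. This adds at most $2\sqrt{GT/p}$ to the scaled realized gap, which therefore also obeys (3). ∎

Applying Theorem 4.1 and Lemma 3.1 to the admissible policies gives the following.

**Corollary 4.1.** *In the linear model, suppose $\mathcal I\ne\emptyset$, with overlap margin $\rho$. Exact-Fair is fair in every round, for every $\theta$ and all reward laws on $[-1,1]$ with the prescribed means. Its regret against $v^\circ(\theta)$ is*
$$O\Big(G\big(\sqrt{dL}+\sqrt{G}\,L^{3/2}\big)\sqrt{T/(p\rho)}\Big).$$

## 5 Limits of Exact Fairness

### 5.1 Impact of the Feature Geometry

**Theorem 5.1.** *Let rewards be binary, and suppose an algorithm is fair on a set of parameters of positive Lebesgue measure. Then $\mathcal I\ne\emptyset$. Moreover, at every $\theta$ in the unit ball the algorithm is fair, almost surely plays only admissible arms, and satisfies $\mathbb E\bar r_g\le v^\circ(\theta)$.*

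*Proof.* Let $P_\theta$ be the law of the interaction, including the private randomness. Then
$$\frac{dP_\theta}{dP_0}=\prod_i\big(1+r_i\langle\theta,x_i\rangle\big),$$
where $i$ runs over the at most $GT$ users. Hence
$$\Phi_g(\theta)=\frac1T\sum_t\mathbb E_\theta\,\phi_g(\pi_{g,t})\in\mathcal C_g$$
is a polynomial map of degree at most $GT$. The gap
$$f_{gh}(\theta)=\mathbb E_\theta\bar r_g-\mathbb E_\theta\bar r_h=\langle\theta,\Phi_g(\theta)-\Phi_h(\theta)\rangle \tag{5}$$
is a polynomial that vanishes on a set of positive measure, so it vanishes identically.

Its gradient at $0$ is $\Phi_g(0)-\Phi_h(0)$. Thus all $\Phi_g(0)$ equal one point, which lies in $\mathcal I$ and hence in every $\mathcal F_g$. An average of points of $\mathcal C_g$ lies in a face only if almost all of those points do. So every $\pi_{g,t}$ is admissible $P_0$-almost surely. Since $P_\theta\ll P_0$, the same holds under $P_\theta$. The common mean reward is then at most $\max_{c\in\mathcal F_g}\langle\theta,c\rangle$ for each $g$. ∎

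**Corollary 5.1.** *Let rewards be binary and let $\Theta$ be a subset of the unit ball of positive measure. There are algorithms, one for each $T$, that are fair on $\Theta$ and whose expected mean reward tends to $v^*$ on $\Theta$ if and only if $\mathcal I\neq\emptyset$ and $v^\circ=v^*$ on $\Theta$.*

This follows from Theorem 5.1 and Corollary 4.1. The proof of Theorem 5.1 uses $\theta=0$ even when $\Theta$ is far from $0$. Confining $\theta$ to a small ball therefore does not remove the obstruction.

### 5.2 Impact of $\rho$ on the Fairness-Utility Trade-off

**Theorem 5.2.** *For every even $d$ and all $p,\rho\in(0,1]$, there is a two-group instance with binary rewards, $K=d$, $p_1=p_2=p$, $v^\circ=v^*$ and overlap margin $\rho$ that has the following property. For every $T$, any algorithm that is fair on a set of positive measure has, at some $\theta$ in the unit ball, regret at least*
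$$\min\Big\{\frac T8,\ \frac1{32}\sqrt{\frac{dT}{p\rho}}\Big\}.$$

*Proof.* Let $d=2k$ and give each group a single profile. Group 1 has arms $e_i$ and $-\rho e_i$ for $i\le k$. Group 2 has arms $e_i$ and $-\rho e_i$ for $k<i\le d$. Then $\mathcal I=\{0\}$, $\mathcal F_g=\mathcal C_g$, and (1) holds.

Let $\alpha_i$ and $\alpha_i'$ be the probabilities assigned to $e_i$ and $-\rho e_i$, averaged over time and over $P_0$. The proof of Theorem 5.1 gives $\Phi_g(0)=0$, so $\alpha_i=\rho\alpha_i'$. Within each group, the $\alpha_i$ therefore sum to $\rho/(1+\rho)\le\min(\rho,1/2)$.

Choose $i\le k$ with $\alpha_i+\alpha_{k+i}\le2\rho/k$, and put
$$\theta=\Delta(e_i+e_{k+i}),\qquad\Delta=\min\Big\{\frac12,\sqrt{\frac{k}{32p\rho T}}\Big\}.$$
For $|y|\le1/2$, the divergence from a binary reward of mean $0$ to one of mean $y$ is $-\frac12\log(1-y^2)\le y^2$. By the chain rule,
$$\mathrm{KL}(P_0\|P_\theta)\le pT\Delta^2(1+\rho)(\alpha_i+\alpha_{k+i})\le1/8 .$$
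By Pinsker's inequality, the average probability assigned to $e_i$ under $P_\theta$ is at most $\alpha_i+1/4\le3/4$. Thus $\mathbb E_\theta\bar r_1\le3\Delta/4$, while $v^\circ(\theta)=\Delta$. The regret is at least $T\Delta/4$. ∎

On these parameters both groups have the same optimal value. The base learners alone would have regret $\tilde O(\sqrt{dT/p})$ and a vanishing gap. The factor $\rho^{-1/2}$ is the price of exactness.

### 5.3 Groups without Overlap

When $\mathcal I=\emptyset$, the gap cannot be zero. We now determine how small it can be.

**Theorem 5.3.**

*(a) Let rewards be binary and $\mathcal I=\emptyset$. Put $\delta=\min_{(c_g)\in\prod_g\mathcal C_g}\max_{g,h}\|c_g-c_h\|_2>0$ and $n=GT+1$. For every algorithm, every ball of radius $\eta$ inside the unit ball contains a parameter at which*
$$\max_{g,h}|\mathbb E\bar r_g-\mathbb E\bar r_h|\ge\frac\delta n\Big(\frac\eta4\Big)^n .$$

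*(b) Suppose we know $s_0$, $\kappa>0$ and policies $\pi_g^\pm$ with $V_g(\pi_g^-)\le s_0-\kappa$ and $V_g(\pi_g^+)\ge s_0+\kappa$ for all $g$. Suppose also that each group has an $(A,H)$-learner for the class of all policies. Then some algorithm has*
$$\max_{g,h}|\mathbb E\bar r_g-\mathbb E\bar r_h|\le Ce^{-cT}.$$
*Its regret against $v^*$ is at most $C$ plus the bound (3) with $\rho=\kappa/(4K)$. The constants $c,C>0$ depend only on $G$, $p$ and $\kappa$.*

*Proof of (a).* Some pair $g,h$ has $\|\nabla f_{gh}(0)\|_2\ge\delta$, where $f_{gh}$ is the polynomial (5), of degree at most $n$. Let $\gamma$ be the maximum of $|f_{gh}|$ on the given closed ball. Chebyshev's extremal inequality, applied on lines through the center of that ball, gives $|f_{gh}|\le\gamma(4/\eta)^n$ on the unit ball. Bernstein's inequality on diameters of the unit ball then gives $\delta\le n\gamma(4/\eta)^n$. ∎

*Proof of (b).* We construct an anchor and reflections that are correct on average, and then cancel the bias incurred while constructing them. Say that $N$ has *exponential tails* if $P(N>t)\le Ce^{-ct}$, with constants depending only on $G,p,\kappa$. We use two results of Nacu and Peres [9, Theorem 1 and Proposition 12].

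- A coin of unknown bias $b\le1/2-\eta$ can be turned into a coin of bias $2b$. The number of tosses has exponential tails, with constants depending only on $\eta$.
- A sum of i.i.d. nonnegative terms with exponential tails has exponential tails if the number of terms does.

**The seed.** Fix $g$ and $s\in\{s_0-\kappa/2,\ s_0+\kappa/2\}$. Write $\alpha=V_g(\pi_g^-)$ and $\beta=V_g(\pi_g^+)$. A reward from $\pi_g^+$, together with private randomness, yields a coin of bias $\frac12-\frac{\beta-s}4\le\frac12-\frac\kappa8$. Doubling and complementing it gives a coin of bias $(\beta-s)/2$. In the same way, $\pi_g^-$ gives a coin of bias $(s-\alpha)/2$.

Repeatedly toss one of these two coins, chosen uniformly, until one succeeds. Select $\pi_g^+$ if the successful coin is the one of bias $(s-\alpha)/2$, and $\pi_g^-$ otherwise. Each trial succeeds with probability at least $\kappa/2$. The policy $\pi_g^+$ is selected with probability $(s-\alpha)/(\beta-\alpha)$, so the selected policy has expected value exactly $s$.

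Do this for both values of $s$. For $|y|\le\kappa/2$, let $\hat\pi_g(y)$ mix the two selected policies, with weight $\frac12+\frac y\kappa$ on the one for $s_0+\kappa/2$. Its expected value is $s_0+y$.

Also observe one fresh user $u$ of group $g$, with a uniformly random arm $a$ and reward $r$. Then $\hat V_g(\pi)=K\pi(a|u)r\in[-K,K]$ is unbiased for $V_g(\pi)$. Call all these data, for all groups, the *seed*. The number $N$ of rounds needed to collect it has exponential tails.

**The ideal run.** Run Exact-Fair with anchor $\hat\pi_g(0)$ and reflection
$$\pi^\dagger=\hat\pi_g\big(-\rho(\hat V_g(\pi)-s_0)\big),$$
which is well defined because $\rho(K+1)\le\kappa/2$. Replace the anchor probes by an unlimited supply of the constant $m_0=s_0$. Beyond round $T$, let the run continue with frozen base policies.

The base policies and weights now depend only on the rounds with $U_t\le2q$, which we call *informative*. They are independent of the seed. Let $V^{\mathrm{id}}_{g,t}$ be the value of the policy offered in round $t$. Averaging over the seed and $U_t$ gives $\mathbb EV^{\mathrm{id}}_{g,t}=s_0+\mathbb E[w_g\mu_g]$. By the proof of Theorem 4.1, this is independent of $g$, and the ideal run has regret at most (3).

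**A real run.** First collect the seed. Then carry out the informative rounds of the ideal run in order, one per real round. Continue until, at some round $N'$, no informative round of index at most $N'$ remains. Afterwards, carry out round $t$ of the ideal run in real round $t$. All informative rounds use fresh users, so their data are independent of the seed, as required.

If $N\le t/2$ and $N'>t$, then more than half of the first $t$ rounds are informative. Since $2q\le1/4$, the time $N'$ has exponential tails. The real and ideal runs agree after $N'$. Define
$$b_g=\mathbb E\sum_{t\le N'}\big(V_g(\pi_{g,t})-V^{\mathrm{id}}_{g,t}\big).$$

**Cancelling $b_g$.** The final algorithm begins with a rehearsal. It performs a real run up to $N'$, and then spends $N'$ further rounds offering the first $N'$ policies of the corresponding ideal run. Let $Z_g$ be $2/p_g$ times the total reward of group $g$ in the first $N'$ rounds. By optional stopping, $\mathbb EZ_g=2\,\mathbb E\sum_{t\le N'}V_g(\pi_{g,t})$. The expected total value of the rehearsal is therefore $\mathbb EZ_g-b_g$.

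Next the algorithm starts an independent real run. When this run catches up, after $N''$ of its own rounds, it is paused for $N_1=1+\lceil2\max_g|Z_g|/\kappa\rceil$ rounds. During the pause, group $g$ is offered $\hat\pi_g(-Z_g/N_1)$, built from the new seed. The expected total value of the pause is $s_0\mathbb EN_1-\mathbb EZ_g$. The run then resumes.

Put $N_0=2N'+N_1$. Since $|Z_g|\le2N'/p$, the variable $N_0+N''$ has exponential tails. If $N_0+N''\le T$, the total value given to group $g$ is the sum of four terms: the value of the rehearsal, the value of the pause, the real-minus-ideal difference of the second run, and $\sum_{t\le T-N_0}V^{\mathrm{id}}_{g,t}$ for the second run.

These terms are defined on the whole probability space, and $N_0$ is independent of the second run. Their expectations add up to
$$(\mathbb EZ_g-b_g)+(s_0\mathbb EN_1-\mathbb EZ_g)+b_g+\sum_{t\le T}P(N_0\le T-t)\,\mathbb EV^{\mathrm{id}}_{g,t},$$
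which does not depend on $g$.

When $N_0+N''>T$, the true total differs from the sum of the four terms by $O(N_0+N'')$. This contributes at most $Ce^{-cT}$ in expectation and proves the bound on the gap. The regret exceeds that of the ideal run by $O(\mathbb E[N_0+N''])$, which is a constant. ∎

Suppose that, at an interior parameter $\theta_0$, the groups' ranges of values share an interior point. Then the extreme policies for $\theta_0$ satisfy the hypothesis of (b) on a small ball around $\theta_0$, and Lemma 3.1 supplies the base learners. If $\mathcal I=\emptyset$ and rewards are binary, the minimax expected gap on that ball is therefore $e^{-\Theta(T)}$. Unlike Theorem 4.1, part (b) controls only the expected gap: its seed is drawn once, so the realized gap need not vanish.

## 6 Conclusion

We have characterized exact user-side fairness in linear contextual bandits with disjoint groups and known finite populations. With binary rewards, it is attainable on a parameter set of positive measure exactly when the groups' feature polytopes intersect. The best learnable reward is then $v^\circ$. For a fixed number of groups, the worst-case regret is $\min\{T,\sqrt{dT/(p\rho)}\}$ up to logarithms. Without intersection, the gap can still be made exponentially small when a common reward level is bracketed by known policies.

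Equal rewards can require lowering the better-served group to the level of the worst-served one, and our algorithms do so when necessary. We have not optimized the constants or evaluated the algorithms empirically. Overlapping groups, the optimal dependence on $G$, and the exact exponent in Theorem 5.3 remain open.
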